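# The Value of Assortment Reoptimization under General Choice: Exact Worst-Case Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the optimal revenue in dynamic assortment personalization can be earned with few or no reoptimizations. Customers arrive according to Poisson processes and follow general substitutable choice models. A *plan* gives each customer type a distribution over assortments, and each customer sees the in-stock part of an independent draw. We compare policies that use at most $m$ plans with the optimal fully adaptive policy.

Suppose first that the initial inventory is a decision, subject to a capacity of $B$ units, and that arrival rates may vary over time. As $B\to\infty$, the worst-case ratio converges, for every fixed $m$, to a constant $\gamma^\star\approx0.68$, which we characterize by a single-product stocking problem. One plan attains it. With a given inventory the ratio is $1-1/e$. Thus, choosing the inventory improves the worst case, while a bounded number of reoptimizations does not.

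Suppose next that arrivals are stationary and the inventory is given. The worst-case ratio is then exactly $1-\exp\big(1-(1+1/m)^m\big)$. Every reoptimization helps, but no bounded number of them guarantees $1-e^{1-e}\approx0.821$.

These results compare policy classes and make no claim about running time. The worst-case instances are substitutable but are not random-utility models.

## 1. Introduction

A retailer who stocks products once, before a selling season, has two ways to cope with random demand. It can choose the initial inventory with that randomness in mind, and it can revise its assortments as sales unfold. Feldman, Huang and Zhang (2026) show that the first of these goes a long way. For any substitutable choice model and a limit of $B$ units, they construct an inventory and one fixed assortment per customer type. Under Poisson arrivals and with an exact static oracle, these earn at least $0.486$ of the optimal adaptive revenue.

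Their tight examples concern a fluid relaxation. We ask about the policies themselves. Exactly how much is lost by never reoptimizing? How much of that loss can the choice of inventory recover, and how much does each reoptimization recover? We allow the fixed assortments to be randomized, and we let the decision maker replace them a bounded number of times. Table 1 summarizes the answers.

**Table 1.** Worst-case ratio of the best $m$-plan policy to the best adaptive policy, under Poisson arrivals and substitutable choice.

| Arrival rates | Given inventory | Optimized inventory, $B\to\infty$ |
|---|---|---|
| Time-varying | exactly $1-1/e$ | exactly $\gamma^\star\in(0.679,0.681)$ |
| Stationary | exactly $\gamma_m=1-e^{1-(1+1/m)^m}$ | at least $\max\{\gamma^\star,\gamma_m\}$ |

*Notes.* The guarantee in the upper-left entry was known. We do not determine the exact value of the lower-right entry.

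**Related work on static assortment policies.** Sampling assortments from the choice-based linear program earns $1-1/e$ of its value. Ma, Simchi-Levi and Zhao (2021) prove this for stationary arrivals, and Sun, Udwani and Shen (2024) for nonstationary arrivals. Bai et al. (2025) show that removing stocked-out products from such policies does no harm, and Fadin and Topaloglu (2026) derandomize them into calendars of assortments. Applied to the best inventory, these results give $1-1/e$ for the joint problem. This is the best factor we know of that holds for any number of products. No comparison with that linear program can improve it, as $B$ products with independent unit-mean demands show.

**Related work on limited adaptivity.** When the set of products is fixed and inventories grow, re-solving a fluid program gives bounded loss (Jasin and Kumar 2012), even when it is done infrequently (Bumpensanti and Wang 2020). Our bounds are uniform in the number of products, so most stock levels may be small.

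The closest work to our stationary result is by Dütting, Feldman and Molina (2026). They prove that $1-e^{1-e}$ is the optimal competitive ratio for online stochastic matching, using an equivalence with scheduling jobs of exponential size. That constant and the use of exponential capacities are therefore not new here, and exponential thresholds are also familiar from matching with stochastic rewards (Mehta and Panigrahi 2012). The guarantee in our Theorem 2 is a finite-stage counterpart of theirs for choice models. Our matching impossibility result is of a different kind, since it compares two online policies.

We borrow three further ideas. Simulating an adaptive policy offline to obtain a nonadaptive one is used by Gupta, Nagarajan and Singla (2017). Discarding unsold units to keep their states independent appears in online matching; see Braverman et al. (2024). Optimizing over posterior means, with convex majorants as certificates, comes from Bayesian persuasion (Dworczak and Martini 2019).

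### 1.1. Contributions

**The exact value of choosing the inventory.** For large $B$, a single plan and a suitable inventory earn nearly $\gamma^\star$ of the adaptive optimum. We replace the units of the optimal inventory by random capacities, solve the resulting fluid program, and restock for its solution. The randomness concentrates demand on fewer products, and the new inventory gains from pooling. With time-varying arrival rates, no bounded number of plans guarantees more than $\gamma^\star$.

**The exact value of each reoptimization.** For stationary arrivals and a given inventory, the ratios for $m=1,2,3,10$ plans are approximately $0.632$, $0.713$, $0.746$ and $0.797$. Evenly spaced reoptimizations attain them. Reoptimizing at adaptively chosen times does no better in the worst case. The proof uses a tree of products that sell on many time scales.

## 2. Problem Formulation and Main Results

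### 2.1. Preliminaries

**Products and customer choice.** Product $i\in\mathcal N$ has revenue $r_i>0$. A customer of type $k\in[K]$ who is shown $S\subseteq\mathcal N$ buys $i\in S$ with probability $\pi^k(i,S)$. She buys nothing with the remaining probability $\pi^k(0,S)$. We set $\pi^k(i,S)=0$ for products $i\notin S$, and we assume the following throughout.

**Assumption 1 (Substitutability).** If $i\in A\subseteq S$, then $\pi^k(i,A)\ge\pi^k(i,S)$ for every $k$.

**Inventory and customer arrivals.** The horizon is $[0,1]$. Types arrive according to independent Poisson processes with bounded rates $\lambda_k(t)$, and $\tau_k=\int_0^1\lambda_k(t)\,dt$. Arrivals are *stationary* if the rates are constant. The initial inventory $c\in\mathbb Z_+^{\mathcal N}$ is never replenished.

**Policies.** An *adaptive policy* observes the time, the history and the arriving type, and shows any set of in-stock products. Let $\mathrm{OPT}(c)$ be the supremum of its expected revenue.

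A *plan* specifies a distribution over assortments for each type. While the plan is in force, each customer receives an independent draw for her type and is shown all of its in-stock products. An *$m$-plan policy* starts with a plan and replaces it at most $m-1$ times. Replacements occur at stopping times and may depend on the whole history and on auxiliary randomness. Let $\mathrm{OPT}_m(c)$ be the supremum of the expected revenue over these policies.

**Truncated demand.** For a Poisson variable $X_\mu$ with mean $\mu$, let
$$g_\mu(z)=\mathbb E\min\{z,X_\mu\},\qquad G_j(\mu)=\Pr(X_\mu\ge j).$$
For integer $z$, we have $g_\mu(z)=\sum_{j=1}^zG_j(\mu)$ and $\partial_\mu g_\mu(z)=1-G_z(\mu)$. Hence $g_\mu(z)$ is nondecreasing, concave and 1-Lipschitz in $\mu$. The letter $\xi$ denotes an exponential variable with mean one, or a vector of independent such variables.

### 2.2. Jointly Optimized Inventory

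Let $\mathcal C_B$ be the set of inventories with at most $B$ units. Define
$$\gamma^\star=\sup\Big\{\mathbb E\,g_Y(Z):\ \mathbb EZ\le1,\ \ \mathbb E(Y-t)^+\le e^{-t}\ \text{ for all }t\ge0\Big\},\tag{1}$$
where $(Y,Z)$ ranges over random pairs in $\mathbb R_+\times\mathbb Z_+$. In words, one product has a random mean demand $Y$ that is dominated by $\xi$ in increasing convex order. The seller sees $Y$ and stocks $Z$ units, using at most one unit on average.

**Lemma 1.** $0.679<\gamma^\star<0.681$.

**Theorem 1 (Optimized inventory).** *Let $\varepsilon>0$.*

*(i) There is $B_0$, depending only on $\varepsilon$, such that every instance with $B\ge B_0$, stationary or not, satisfies*
$$\max_{c\in\mathcal C_B}\mathrm{OPT}_1(c)\ \ge\ (\gamma^\star-\varepsilon)\max_{c\in\mathcal C_B}\mathrm{OPT}(c).$$

*(ii) For every $m$ and all sufficiently large $B$, there is an instance with time-varying rates and unit revenues in which*
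$$\max_{c\in\mathcal C_B}\mathrm{OPT}_m(c)\ \le\ (\gamma^\star+\varepsilon)\max_{c\in\mathcal C_B}\mathrm{OPT}(c).$$
*If this instance is instead given one unit of every product, then $\mathrm{OPT}_m(\mathbf 1)\le(1-1/e+\varepsilon)\,\mathrm{OPT}(\mathbf 1)$.*

A single plan does not use the clock, so part (i) also holds in the Poisson model of Feldman et al. (2026). It differs from their guarantee in that assortments are randomized, $B$ is large, and no efficient algorithm is claimed. An efficient version should not be expected. The static problem obtained in the low-traffic limit is NP-hard to approximate beyond $1-1/e$, even under multinomial logit choice (El Housni and Topaloglu 2023).

### 2.3. Stationary Arrivals

**Theorem 2 (Stationary arrivals).** *Let $m\ge1$ and $\gamma_m=1-\exp\big(1-(1+1/m)^m\big)$.*

*(i) Under stationary arrivals, $\mathrm{OPT}_m(c)\ge\gamma_m\,\mathrm{OPT}(c)$ for every inventory $c$. It suffices to replace the plan at the times $1/m,\dots,(m-1)/m$.*

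*(ii) For every $\varepsilon>0$, there is a stationary instance with one customer type and unit revenues in which $\mathrm{OPT}_m(\mathbf 1)\le(\gamma_m+\varepsilon)\,\mathrm{OPT}(\mathbf 1)$.*

Part (i) applies to an optimal inventory, so it gives the factor $\gamma_m$ in the stationary joint problem for every $B$. Part (ii) concerns a given inventory only.

## 3. Proof of Theorem 1

The guarantee is proved in three steps, and Section 3.4 gives the matching instance. Lemmas 1–7 are proved in Appendix A.

**Step 1: A random fluid upper bound (Section 3.1).** We bound the adaptive revenue by a fluid program in which every unit has an exponential capacity.

**Step 2: A scalar stocking bound (Section 3.2).** We put a price on shelf space and analyze one unit at a time. Expensive units keep their exponential capacities. Cheap units receive coarser capacities taken from (1).

**Step 3: Meeting the capacity constraint (Section 3.3).** We find a price that is consistent with this division and at which exactly $B$ units are stocked.

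### 3.1. Step 1: A random fluid upper bound

A plan with random assortments $A_k$ has mean demands $\mu_i=\sum_k\tau_k\,\mathbb E\,\pi^k(i,A_k)$. These vectors form a polytope $\mathcal M$.

Fix an inventory $c$ and regard its units as distinct objects. Write $u\in i$ if $u$ is a unit of product $i$, and set $r_u=r_i$. Define
$$\mathcal P=\Big\{y\ge0:\ \text{some }\mu\in\mathcal M\text{ has }\sum_{u\in i}y_u\le\mu_i\text{ for all }i\Big\},$$
$$F(x)=\max\{r\cdot y:\ y\in\mathcal P,\ y\le x\}.$$
The polytope $\mathcal P$ is closed under decreasing coordinates within the nonnegative orthant. Let $y(x)$ be the lexicographically smallest maximizer, and put $U=\mathbb EF(\xi)$. The usual choice-based linear program is $F(\mathbf 1)$.

**Lemma 2 (Upper bound).** *We have $\mathrm{OPT}(c)\le U$. If $c$ has $B\ge1$ units, then $\mathbb E[F(\xi)^2]\le9BU^2$.*

The next lemma is the standard consequence of substitutability.

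**Lemma 3 (Requests).** *Suppose a type-$k$ customer draws assortment $A$. From her observed choice and auxiliary randomness, one can generate a "request" whose law, given the past, is $\pi^k(\cdot,A)$. This can be done so that she buys the requested product whenever it is in stock.*

Under a fixed plan, the requests for different products therefore form independent Poisson processes. Each product sells at least the smaller of its stock and its number of requests.

Now take $y\in\mathcal P$ and integers $z_u\ge0$. Stock $\sum_{u\in i}z_u$ units of product $i$, and use a plan that witnesses $y\in\mathcal P$. Since $g_{\mu+\mu'}(z+z')\ge g_\mu(z)+g_{\mu'}(z')$, this single plan earns at least
$$\sum_u r_u\,g_{y_u}(z_u).\tag{2}$$

### 3.2. Step 2: A scalar stocking bound

Fix $\gamma\in(0,\gamma^\star)$ and let $s_0=1-\gamma$. By Lemma 1, $s_0>0.319$. Choose $(Y,Z)$ feasible in (1) with $\mathbb E\,g_Y(Z)\ge\gamma$.

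We use a theorem of Strassen (1965): if $\mathbb E(Y-t)^+\le\mathbb E(\xi-t)^+$ for all $t$, then $Y$ and $\xi$ can be coupled so that $\mathbb E[\xi\mid Y]\ge Y$. Replacing $Y$ by $\mathbb E[\xi\mid Y]$ can only increase $g_Y(Z)$. We may therefore assume
$$\mathbb E[\xi\mid Y]=Y,\qquad \mathbb EZ\le1,\qquad \mathbb E\,g_Y(Z)\ge\gamma.\tag{3}$$

For $s>0$, define
$$\phi_s(\mu)=\max_{z\in\mathbb Z_+}\{g_\mu(z)-sz\}=\sum_{j\ge1}\big(G_j(\mu)-s\big)^+,\qquad h_s(x)=\max_{0\le\mu\le x}\{\gamma\mu-\phi_s(\mu)\}.$$
Here $\phi_s$ is the newsvendor profit at unit revenue and stocking cost $s$. The function $h_s(x)$ is the largest shortfall of this profit from $\gamma\mu$ over demands $\mu\le x$. It satisfies $0\le h_s(x)\le x$ and is nondecreasing in both $s$ and $x$.

**Lemma 4 (Scalar bound).**

*(a) If $s\ge s_0$, then $\mathbb E\,h_s(Y)\le s$.*

*(b) If $s\le s_0$, then $\mathbb E\,h_s(\xi)\le s$.*

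*(c) If $s\le1/20$, then $h_s(x)\le s$ for all $x$.*

In each case, the expected shortfall is at most the cost of one unit of space.

### 3.3. Step 3: Meeting the capacity constraint

Let $c$ maximize $\mathrm{OPT}$ over $\mathcal C_B$. Extra units cannot hurt an adaptive policy, so we may assume that $c$ has exactly $B$ units. We may also assume $U>0$. Number the units so that $r_1\ge\dots\ge r_B$, and set $r_0=\infty$ and $r_{B+1}=0$.

**Revealing capacities in order of revenue.** Let $(\xi_u,Y_u)$ be independent copies of the pair in (3). For $j=0,\dots,B$, define
$$y^j=\mathbb E\big[y(\xi)\mid Y_1,\dots,Y_B,\ \xi_1,\dots,\xi_j\big]\in\mathcal P.$$
Then $y^j_u\le\xi_u$ for $u\le j$, and $y^j_u\le Y_u$ for $u>j$. Every point of the segment from $y^{j-1}$ to $y^j$ is therefore at most the vector $X^j$ given by
$$X^j_u=\xi_u\ \ (u<j),\qquad X^j_j=\max\{\xi_j,Y_j\},\qquad X^j_u=Y_u\ \ (u>j).$$
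Let $I_j=[s_0r_{j+1},\,s_0r_{j-1}]$. At a price $\theta\in I_j$ for shelf space, Lemma 4(b) applies with $s=\theta/r_u$ to the units $u<j$, and Lemma 4(a) applies to the units $u>j$.

**Lemma 5 (Uniform concentration).** *For $\delta\in(0,1)$, there are constants $C,C'>0$, depending only on $\gamma$ and $\delta$, such that with probability at least $1-CB^2e^{-C'B}$,*
$$\sum_u r_u\,h_{\theta/r_u}(X^j_u)\le(1+\delta)^2\,\theta B\qquad\text{for all }j\in[B]\text{ and all finite }\theta>0\text{ in }I_j.\tag{4}$$

**Selecting a realization.** The sequence $r\cdot y^j$ is a nonnegative martingale with mean $U$ and final value $F(\xi)$. Let $\mathcal D$ be the event that all its terms are at least $(1-\delta)U$. Stopping it at the first smaller term gives
$$U\le(1-\delta)U+\mathbb E[F(\xi)\mathbf 1_{\mathcal D}].$$
Cauchy–Schwarz and Lemma 2 now give $\Pr(\mathcal D)\ge\delta^2/(9B)$. Hence, once $B$ exceeds a threshold depending only on $\gamma$ and $\delta$, the event $\mathcal D$ and inequality (4) hold together with positive probability. Fix such a realization.

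**Selecting a price.** Form a continuous path of pairs $(y,\theta)$ that starts at $(y^0,r_1)$. For $j=1,\dots,B$ in turn, lower $\theta$ to $s_0r_j$, and then move $y$ linearly from $y^{j-1}$ to $y^j$. Finally, lower $\theta$ to zero. Every point of the path satisfies
$$y\in\mathcal P,\qquad r\cdot y\ge(1-\delta)U,\qquad y\le X^j\text{ and }\theta\in I_j\text{ for some }j.$$

Let $\Theta(y)$ be the $B$th largest of the numbers $r_uG_\ell(y_u)$, over $u\in[B]$ and $\ell\ge1$. Only $\ell\le B$ matters, so $\Theta$ is continuous. It is positive on the path and at most $r_1$. By the intermediate value theorem, some point of the path has $\theta=\Theta(y)$.

**Completing the guarantee.** At this point, select the $B$ largest numbers $r_uG_\ell(y_u)$, and let $z_u$ count those belonging to $u$. Then $\sum_uz_u=B$, and the revenue bound (2) equals
$$V=\theta B+\sum_ur_u\,\phi_{\theta/r_u}(y_u).$$
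The definition of $h$, followed by (4) and $\theta B\le V$, gives
$$V\ \ge\ \theta B+\gamma\,r\cdot y-\sum_ur_u\,h_{\theta/r_u}(X^j_u)\ \ge\ \gamma(1-\delta)U-\big((1+\delta)^2-1\big)V.$$
By Lemma 2, $V\ge\gamma(1-\delta)(1+\delta)^{-2}\,\mathrm{OPT}(c)$. Taking $\gamma$ close to $\gamma^\star$ and $\delta$ small proves part (i). ∎

### 3.4. Tightness under Time-Varying Arrivals

**Overload instances.** Both of our hard instances have the following form. Revenues equal one, and the products are partitioned into *groups* of size $b$. A *profile* assigns a cap to each group, and each type has a list of profiles.

Each customer independently *wants* one product, which the policy does not observe. She buys it if it is displayed and the display obeys all caps of at least one of her profiles. Otherwise she leaves. Removing products from a display cannot violate a cap, so Assumption 1 holds.

Fix a small $\delta>0$. Choose integers $W$ and $b$, and define $\eta$ and $\kappa_0,\dots,\kappa_{W-1}$, so that
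$$e^{-W\delta}\le\delta,\qquad \eta=\frac1{2W},\qquad We^{-2\eta^2b}\le\delta,\qquad \kappa_a=e^{-a\delta}+\eta.\tag{5}$$

**Lemma 6 (Selling one group).** *Suppose a group has one unit of each product and passes through consecutive time slots $a=0,\dots,W-1$. In each slot, each product is wanted by a Poisson number of customers with mean $\delta$. There is an adaptive rule that displays at most $b\kappa_a$ of these products in slot $a$. Provided every overall display is acceptable to the customer, the rule sells at least $(1-2\delta)b$ units in expectation.*

A plan might try to imitate this rule by listing too many products and waiting for stockouts. The next lemma rules this out. Let $N$ be a large integer, and let $R$ be the in-stock set at some stopping time. Call an assortment $A$ *oversized* for a type if, for each profile of that type, $A\cap R$ exceeds the cap in more than $\sqrt N$ groups.

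**Lemma 7 (Oversized assortments).** *Suppose one plan is used for a fixed length of time from that stopping time. In this period, let $\tau$ be the expected number of customers, and let each product be wanted at most $\rho$ times in expectation. If each type has at most $Q$ profiles, the expected number of purchases by customers who draw oversized assortments is at most $\tau Q(1-e^{-b\rho})^{\sqrt N}$.*

**The instance.** Take $H=\lceil B/(Nb)\rceil$ *markets* of $N$ groups each, so there are $n=HNb\ge B$ products. Give the markets disjoint time intervals, each divided into $W$ slots. Type $(h,a)$ arrives only in slot $a$ of market $h$, with $\delta Nb$ expected arrivals. She wants a uniformly random product of that market. Her only profile caps the groups of market $h$ at $b\kappa_a$ and leaves all other groups unrestricted.

Stocking one unit of each product in $H-1$ markets is feasible. By Lemma 6,
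$$\max_{c\in\mathcal C_B}\mathrm{OPT}(c)\ge(1-2\delta)(1-1/H)\,n,\qquad \mathrm{OPT}(\mathbf 1)\ge(1-2\delta)\,n.\tag{6}$$
Fix $N\ge\eta^{-2}$ so large that the bound of Lemma 7 for one market is at most $\delta Nb$. We then let $B$, and hence $H$, grow.

**Removing the reoptimizations.** Consider any $m$-plan policy and any inventory $c$ with at most $n$ units. The plan changes inside fewer than $m$ markets. If market $h$ has $C_h$ customers, those markets sell at most $(m\sum_hC_h^2)^{1/2}$ units, which has expectation $O(\sqrt H)=o(n)$. It therefore suffices to bound the sales each market would make if the plan in force at its start were kept.

For a stocked product $i$ of market $h$, let $p_{ia}$ be the probability, under that plan, that type $(h,a)$ draws an assortment that contains $i$ and is not oversized. Set $p_{ia}=0$ for unstocked products, and let $y_i=\delta\sum_ap_{ia}$. Given the history at the start of the market, the number of customers who want $i$ and draw such an assortment is Poisson with mean $y_i$.

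Let $I$ be an independent, uniformly random product. By Lemma 7, expected sales are at most
$$n\big(\mathbb E\,g_{y_I}(c_I)+\delta+o(1)\big).\tag{7}$$

**Comparison with (1).** An assortment that is not oversized contains at most $Nb\kappa_a+b\sqrt N$ stocked products of the market. Hence $\mathbb E\,p_{Ia}\le\kappa_a+\eta$. Define
$$P(t)=p_{Ia}\,\frac{e^{-(a+1)\delta}}{\kappa_a+\eta}\quad\text{for }t\in[a\delta,(a+1)\delta),$$
with $P(t)=0$ for $t\ge W\delta$, and let $Y'=\int_0^\infty P(t)\,dt$. We have $0\le P(t)\le1$ and $\mathbb EP(t)\le e^{-t}$. Therefore
$$\mathbb E(Y'-t)^+\le\mathbb E\int_t^\infty P(x)\,dx\le e^{-t}.$$
Also $\mathbb E\,c_I\le1$, so $(Y',c_I)$ is feasible in (1). Finally, $Y'\le y_I$ and
$$\mathbb E[y_I-Y']\le\delta\sum_a\big(e^{-a\delta}-e^{-(a+1)\delta}+2\eta\big)\le2\delta.$$

Thus (7) is at most $n(\gamma^\star+3\delta+o(1))$. If $c=\mathbf 1$, then $\mathbb EY'\le1$ and Jensen's inequality replace $\gamma^\star$ by $1-1/e$. Comparing with (6) and taking $\delta$ small proves part (ii). ∎

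## 4. Proof of Theorem 2

The proof again has three steps. Lemmas 8 and 9 are proved in Appendix B.

**Step 1: An $m$-plan policy (Section 4.1).** At each reoptimization, we average the random fluid solution under a conditional law that favors unsold units.

**Step 2: An instance with many time scales (Section 4.2).** We place the groups of Section 3.4 on a tree. An adaptive policy sells almost everything by visiting the leaves in order.

**Step 3: Bounding every $m$-plan policy (Section 4.3).** At most nodes, each plan spreads its time almost evenly over the children. This limits sales at those nodes to the recursion of Step 1.

### 4.1. Step 1: An m-plan policy

Let $\alpha_\ell=(1+1/m)^\ell-1$ and $p_\ell=e^{-\alpha_\ell}$, so that $\alpha_{\ell+1}=\alpha_\ell+(1+\alpha_\ell)/m$. The policy maintains a set $O$ of *open* units, which initially contains all units. This set is only bookkeeping, and closed units remain for sale.

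**The plan at time $\ell/m$.** Let
$$\bar y=\mathbb E\big[y(\xi)\ \big|\ \{u:\xi_u>\alpha_\ell\}=O\big]\in\mathcal P.$$
Put $\beta_\ell=\mathbb E[\xi\mid\xi\le\alpha_\ell]\le1$, with $\beta_0=0$. Since $y(\xi)\le\xi$,
$$\bar y_u\le1+\alpha_\ell\quad(u\in O),\qquad \bar y_u\le\beta_\ell\quad(u\notin O).\tag{8}$$
Until time $(\ell+1)/m$, use a plan whose mean demand vector $\mu$ witnesses $\bar y\in\mathcal P$. Assign each request for product $i$ to unit $u\in i$ with probability $\bar y_u/\mu_i$, and to no unit otherwise. By stationarity, the units receive independent Poisson numbers of requests with means $\bar y_u/m$.

At the end of this period, close every open unit that received a request. Close each other open unit independently with probability $1-e^{-(1+\alpha_\ell-\bar y_u)/m}$.

**The law of the open set.** Given any history, the open units stay open independently, each with probability $e^{-(1+\alpha_\ell)/m}=p_{\ell+1}/p_\ell$. By induction, the set $O$ at time $\ell/m$ has the same law as $\{u:\xi_u>\alpha_\ell\}$. Hence, in every period,
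$$\mathbb E\,\bar y_u=x_u,\qquad\text{where }x_u=\mathbb E\,y_u(\xi).$$

**Completing the guarantee.** Fix a unit $u$, and let $S_\ell$ be the probability that it has received a request by time $\ell/m$. We show by induction that $S_\ell\ge(1-p_\ell)x_u$. This is clear for $\ell=0$.

Concavity and (8) give $1-e^{-\bar y_u/m}\ge\chi_\ell\,\bar y_u$, where
$$\chi_\ell=\frac{1-p_{\ell+1}/p_\ell}{1+\alpha_\ell}\le1.$$
A unit that has already received a request is closed. By (8), such histories contribute at most $\beta_\ell S_\ell$ to $\mathbb E\,\bar y_u$. Therefore
$$S_{\ell+1}\ge S_\ell+\chi_\ell\,(x_u-\beta_\ell S_\ell).$$
The right side is nondecreasing in $S_\ell$. Using the induction hypothesis and $(1-p_\ell)\beta_\ell+p_\ell(1+\alpha_\ell)=\mathbb E\xi=1$, we obtain
$$S_{\ell+1}\ge x_u\big(1-p_\ell+\chi_\ell\,p_\ell(1+\alpha_\ell)\big)=(1-p_{\ell+1})\,x_u.$$

By Lemma 3, the sales of a product are at least the number of its units that receive a request. The expected revenue is thus at least $(1-p_m)\sum_ur_ux_u=\gamma_mU$. Lemma 2 completes the proof of part (i). ∎

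With $m=1$, this argument does not use stationarity, and it recovers the known guarantee $1-1/e$ in Table 1.

### 4.2. Step 2: An instance with many time scales

Keep the parameters in (5). Let $D=\delta^{-1/2}$, and fix an integer $J\ge W^4D^2$. Only $N$ will tend to infinity.

Consider the complete $W$-ary tree of depth $J$. The children of node $w$ are written $wa$, for $a=0,\dots,W-1$. A node $w$ of depth $j<J$ carries a *cohort* of $NW^{J-j}$ groups, so every depth carries the same number of products. Each product of this cohort has one unit and is wanted at rate $\delta W^{j+1}$.

There is one customer type, with one profile for each leaf $v$. If $v$ descends from (or equals) $wa$, this profile caps the groups of cohort $w$ at $b\kappa_a$. It caps all other groups at zero.

**The adaptive policy.** Visit the leaves in lexicographic order, spending time $W^{-J}$ at each. A node $w$ of depth $j$ is then visited during $W$ consecutive slots of length $W^{-j-1}$, one for each child. Apply the rule of Lemma 6 to its groups during these slots, and hide them at other times. The display always obeys the profile of the current leaf. Hence the expected fraction of products sold is at least $1-2\delta$.

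### 4.3. Step 3: Bounding every m-plan policy

Fix an $m$-plan policy. Stage $\ell\in[m]$ is the period in which its $\ell$th plan is in force, with stages of length zero added if needed. Define oversized assortments relative to the stock at the start of the stage. Label each assortment that is not oversized by a leaf whose caps its in-stock part exceeds in at most $\sqrt N$ groups. Label oversized assortments by arbitrary leaves.

For a node $w$ of depth $j$, define
$$d_\ell(w)=W^j\cdot(\text{length of stage }\ell)\cdot\Pr(\text{a draw from plan }\ell\text{ has its label in the subtree of }w),$$
and let $d(w)=\sum_\ell d_\ell(w)$. These quantities depend on the realized history. On every history, $d(\text{root})=1$, and $d_\ell(w)$ is the average of $d_\ell(wa)$ over $a$.

**Lemma 8 (One stage).** *With probability $1-o(1)$ as $N\to\infty$, uniformly over policies, the following holds for every stage $\ell$ and cohort $w$. If $p$ and $p'$ are the in-stock fractions of the cohort at the start and end of the stage, and $p>0$, then*
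$$p'\ge p\,e^{-E/p}-\delta,\qquad\text{where }E=\delta\sum_ad_\ell(wa)\min\{p,\kappa_a\}.$$

Call $w$ *regular* if $d(w)\le D$ and $|d_\ell(wa)-d_\ell(w)|\le1/W$ for all $\ell$ and $a$.

**Lemma 9 (Most cohorts are regular).** *On every history, at most a fraction $2/D$ of the products lie in cohorts that are not regular.*

**Sales in a regular cohort.** For $p\in(0,1]$,
$$\delta\sum_a\min\{p,\kappa_a\}\le\int_0^\infty\min\{p,e^{-t}\}\,dt+2\delta=p\ln(e/p)+2\delta.$$
At a regular node, it follows that $E\le d_\ell(w)\,p\ln(e/p)+(2D+1)\delta$. The map $E\mapsto pe^{-E/p}$ is decreasing and 1-Lipschitz, so Lemma 8 gives
$$p'\ge\Phi\big(p,d_\ell(w)\big)-(2D+2)\delta,\qquad\text{where }\Phi(p,d)=p^{1+d}e^{-d}.$$
This also holds when $p=0$.

On $[0,1]$, the function $\Phi$ is nondecreasing and 1-Lipschitz in $p$, since $(1+d)e^{-d}\le1$. It also satisfies $\ln(e/\Phi(p,d))=(1+d)\ln(e/p)$. Iterating from $p=1$, the final in-stock fraction is at least
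$$\exp\Big(1-\prod_{\ell=1}^m\big(1+d_\ell(w)\big)\Big)-m(2D+2)\delta.$$
By the inequality of arithmetic and geometric means, the fraction sold is at most
$$\Psi\big(d(w)\big)+m(2D+2)\delta,\qquad\text{where }\Psi(d)=1-\exp\big(1-(1+d/m)^m\big).$$

**Completing the bound.** Put $x=1+d/m\ge1$. Then $\Psi'(d)=x^{m-1}e^{1-x^m}$, whose logarithmic derivative in $d$ is $\frac{m-1}{mx}-x^{m-1}<0$. Hence $\Psi$ is concave.

At every depth, $d(w)$ has average one. By Jensen's inequality and Lemmas 8 and 9, the expected fraction of all products sold is at most
$$\Psi(1)+\frac2D+m(2D+2)\delta+o(1)=\gamma_m+O(m\sqrt\delta)+o(1).$$
The adaptive policy sells a fraction of at least $1-2\delta$. Taking $\delta$ small and then $N$ large proves part (ii). ∎

## Appendix A. Proofs from Sections 2 and 3

### A.1. Proof of Lemma 1

**Lower bound.** Let $Z$ count how many of the thresholds
$$0.46,\quad1.52,\quad2.39,\quad3.32,\quad4.26,\quad5.21,\quad6.16$$
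lie below $\xi$, and let $Y=\mathbb E[\xi\mid Z]$. Then $\mathbb EZ=0.9994\ldots$, and Jensen's inequality gives the constraint on $Y$ in (1). The events $Z=1,\dots,7$ contribute at least
$$0.2445,\quad0.1796,\quad0.1237,\quad0.0680,\quad0.0343,\quad0.0162,\quad0.0127$$
to $\mathbb E\,g_Y(Z)$, and the unrounded total is $0.6792\ldots$.

**Upper bound.** Let $L_0=0$, and define lines $L_z(\mu)=\sigma_z\mu-\iota_z$ as follows.

| $z$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\sigma_z$ | 0.4066 | 0.4338 | 0.4695 | 0.4942 | 0.59 |
| $\iota_z$ | 0.1824 | 0.2274 | 0.3058 | 0.3888 | 0.816 |

By concavity, $g_\mu(z)$ lies below its tangent at any point $x$, which is $(1-G_z(x))\mu+zG_{z+1}(x)$. Taking $x=0.9,\,1.9,\,2.8,\,3.7$ for $z=1,2,3,4$ gives $g_\mu(z)-0.41z\le L_z(\mu)$.

For $z\ge5$, let $\Gamma_z$ be a sum of $z$ independent unit exponentials. Comparing derivatives in $\mu$ shows that $g_\mu(z)=\mathbb E\min\{\mu,\Gamma_z\}$. Hence
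$$0.59\mu+0.41z-g_\mu(z)=\mathbb E\big[0.59(\mu-\Gamma_z)^++0.41(\Gamma_z-\mu)^+\big].$$
The minimum of the right side over real $\mu$ is nondecreasing in $z$, as one sees by conditioning on the last summand of $\Gamma_z$. For $z=5$, it is attained where $G_5(\mu)=0.41$, at $\mu=4.199\ldots$, and equals $0.8164\ldots$. Thus $g_\mu(z)-0.41z\le L_5(\mu)$ for all $z\ge5$.

Every feasible pair in (1) therefore satisfies
$$\mathbb E\,g_Y(Z)\le0.41+\sum_{z=1}^5\mathbb E\big(L_z(Y)-L_{z-1}(Y)\big)^+\le0.41+\sum_{z=1}^5(\sigma_z-\sigma_{z-1})\exp\Big(-\frac{\iota_z-\iota_{z-1}}{\sigma_z-\sigma_{z-1}}\Big),$$
where $\sigma_0=\iota_0=0$. The last expression equals $0.6807\ldots$. ∎

### A.2. Proof of Lemma 2

Fix an adaptive policy. Let $N_i(t)\le c_i$ be the sales of product $i$ by time $t$, and let $\Lambda_i(t)$ be the integral of its sales intensity. On every history $\Lambda(1)\in\mathcal M$. To see this, average the assortment distributions intended for type $k$ over time, with weights $\lambda_k(t)/\tau_k$. The expected revenue is $\mathbb E\sum_ir_i\Lambda_i(1)$.

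Let $\zeta_i$ be $\Lambda_i(1)$ plus the sum of $c_i-N_i(1)$ fresh unit exponentials. Sales occur one at a time, so for any $w\ge0$ the process
$$\prod_i(1+w_i)^{N_i(t)}e^{-w_i\Lambda_i(t)}$$
is a bounded martingale with initial value one. Consequently,
$$\mathbb E\,e^{-w\cdot\zeta}=\mathbb E\prod_ie^{-w_i\Lambda_i(1)}(1+w_i)^{N_i(1)-c_i}=\prod_i(1+w_i)^{-c_i}.$$
Thus $\zeta$ has the law of $(\sum_{u\in i}\xi_u)_i$. Now
$$F(\xi)=\max_{\mu\in\mathcal M}\sum_ir_i\min\Big\{\mu_i,\sum_{u\in i}\xi_u\Big\}.$$
Since $\Lambda(1)\in\mathcal M$ and $\Lambda(1)\le\zeta$, the expected revenue is at most $U$.

For the second claim, let $y=y(\mathbf 1)$. The vector with coordinates $\min\{y_u,\xi_u\}$ is feasible for $F(\xi)$, and its coordinates have means $1-e^{-y_u}\ge(1-1/e)y_u$. So $F(\mathbf 1)^2\le3U^2$. Scaling a solution down gives $F(\xi)\le F(\mathbf 1)\max\{1,\max_u\xi_u\}$. Therefore $\mathbb E[F(\xi)^2]\le3U^2(1+2B)\le9BU^2$. ∎

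### A.3. Proof of Lemma 3

Let $S\subseteq A$ be the displayed set. If the customer buys $i\in S$, declare the request to be $i$ with probability $\pi^k(i,A)/\pi^k(i,S)$, which is at most one by Assumption 1. The remaining cases have total probability $1-\sum_{i\in S}\pi^k(i,A)$. In those cases, draw the request from $(A\setminus S)\cup\{0\}$ in proportion to $\pi^k(\cdot,A)$. ∎

### A.4. Proof of Lemma 4

Write $f_s(\mu)=\gamma\mu-\phi_s(\mu)$. For $s<1$, let $q_0(s)=0$, and for $j\ge1$ let $q_j(s)$ solve $G_j(q_j(s))=s$. On the interval $(q_j(s),q_{j+1}(s))$, the optimal stock is $j$. Hence, on this interval,
$$f_s'(\mu)=G_j(\mu)-s_0\qquad\text{and}\qquad G_j(\mu)\ge s.\tag{9}$$
For $s\ge1$, we have $f_s(\mu)=\gamma\mu$.

**Part (a).** If $s\ge s_0$, then $f_s$ is nondecreasing, so $h_s=f_s$. By (3),
$$\mathbb E\,h_s(Y)\le\gamma\,\mathbb EY-\mathbb E\,g_Y(Z)+s\,\mathbb EZ\le s.$$

**Part (b) at $s=s_0$.** Let $Z_1$ count how many of the thresholds
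$$(t_1,\dots,t_7)=(0.39,\ 1.15,\ 2,\ 2.85,\ 3.75,\ 4.6,\ 5.5)$$
lie below $\xi$. Then $\mathbb EZ_1=\sum_je^{-t_j}=1.2245\ldots$. Integration by parts gives
$$\mathbb E\,g_\xi(Z_1)=\sum_{j=1}^7\Big[e^{-t_j}G_j(t_j)+2^{-j}\big(1-G_j(2t_j)\big)\Big]=0.7532\ldots.$$
Since $s_0>0.319$,
$$\mathbb Ef_{s_0}(\xi)\le(1-s_0)-0.753+1.225s_0=0.247+0.225s_0\le s_0.\tag{10}$$

**Part (b) for $s\le s_0$.** We have $h_s(x)\le\int_0^x(f_s')^+$. By (9),
$$\mathbb E\,h_s(\xi)\le\int_0^\infty e^{-\mu}f_s'(\mu)^+\,d\mu=\sum_{j\ge0}R_j(s),\qquad R_j(s)=\int_0^{q_{j+1}(s)}e^{-\mu}\big(G_j(\mu)-s_0\big)^+d\mu.$$
Extending the lower limit from $q_j(s)$ to zero adds nothing, because $G_j\le s\le s_0$ below $q_j(s)$. At $s=s_0$, the sum equals $\mathbb Ef_{s_0}(\xi)$.

We claim that each $R_j$ is convex on $(0,s_0]$. Since $G_{j+1}'(\mu)=e^{-\mu}\mu^j/j!$,
$$R_j'(s)=j!\,\mu^{-j}\big(G_j(\mu)-s_0\big)^+\qquad\text{at }\mu=q_{j+1}(s).$$
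The identity $\mu G_j'(\mu)=j\big(G_j(\mu)-G_{j+1}(\mu)\big)$ gives
$$\frac{d}{d\mu}\Big[\mu^{-j}\big(G_j(\mu)-s_0\big)\Big]=j\,\mu^{-j-1}\big(s_0-G_{j+1}(\mu)\big).$$
This is nonnegative because $G_{j+1}(\mu)=s\le s_0$. As $q_{j+1}(s)$ increases with $s$, the claim follows.

Each $R_j$ also tends to zero as $s\to0$. Therefore $R_j(s)\le(s/s_0)R_j(s_0)$. Summing over $j$ and applying (10) proves (b).

**Part (c).** The inequality $(x-1)^+\le x^2/4$, applied to $x=X_\mu-\mu$, gives $g_\mu(\mu+1)\ge3\mu/4$. The function $g_\mu(z)$ is linear between integer values of $z$, so the maximum defining $\phi_s$ may be taken over real $z\ge0$. Thus $\phi_s(\mu)\ge(3/4-s)\mu-s$. For $s\le1/20$, we have $3/4-s>\gamma$, and so $f_s\le s$. ∎

### A.5. Proof of Lemma 5

Put $s_u=\theta/r_u$. After division by $\theta$, the left side of (4) is $\sum_uh_{s_u}(X^j_u)/s_u$.

Consider the grid $\{s_0(1+\delta)^\ell:\ell\in\mathbb Z\}$, and let $\bar s$ be its least point that is at least one. Replace each summand as follows.

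- If $s_u\le1/20$, replace the summand by one. This is an upper bound by Lemma 4(c).
- If $1/20<s_u\le\bar s$, round $s_u$ up to the grid. The old summand is at most $1+\delta$ times the new one.
- If $s_u>\bar s$, replace $s_u$ by $\bar s$. This gives an upper bound, because $h_s$ does not depend on $s$ for $s\ge1$.

Since $s_0$ is a grid point, these changes preserve $s_u\le s_0$ for $u<j$ and $s_u\ge s_0$ for $u>j$. By Lemma 4, every new summand with $u\ne j$ has mean at most one.

The new summands are independent and lie in $[0,\,1+20(\xi_u+Y_u)]$. These bounds are uniformly subexponential, since $\mathbb E\,e^{Y_u/2}\le\mathbb E\,e^{\xi_u/2}=2$. By Bernstein's inequality, each new sum exceeds $(1+\delta)B$ with probability $O(e^{-C'B})$.

As $\theta$ increases, each summand changes form a bounded number of times. There are therefore $O(B)$ distinct sums for each $j$. A union bound over these $O(B^2)$ sums proves the lemma. ∎

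### A.6. Proof of Lemma 6

Display all in-stock products of the group. If more than $b\kappa_a$ are in stock at the start of slot $a$, withdraw the group for good. This rule obeys the caps.

The number of products that nobody has wanted before slot $a$ is binomial with parameters $b$ and $e^{-a\delta}$. By Hoeffding's inequality, the group is withdrawn with probability at most $We^{-2\eta^2b}\le\delta$. If it is not withdrawn, every wanted product is sold. A product is never wanted with probability $e^{-W\delta}\le\delta$. ∎

### A.7. Proof of Lemma 7

Fix a time in the period, an oversized assortment $A$, and a profile. The set $A\cap R$ exceeds the cap in more than $\sqrt N$ groups. For each of these groups, independently, the probability that none of its products has been wanted since the period began is at least $e^{-b\rho}$. Such a group still exceeds its cap.

The in-stock part of $A$ therefore obeys some profile with probability at most $Q(1-e^{-b\rho})^{\sqrt N}$. Arrivals and draws at the fixed time are independent of the earlier part of the period. Integrating against the arrival rates gives the result. ∎

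## Appendix B. Proofs from Section 4

### B.1. Proof of Lemma 8

The numbers of stages and cohorts do not depend on $N$, so it suffices to treat one of each. Condition on the history at the start of stage $\ell$. Imagine that its plan runs for one full unit of time, with arrivals continued beyond the horizon. This agrees with the actual process until the stage ends.

Let cohort $w$ have depth $j$ and $n_w\ge Nb$ products. For each of its in-stock products $i$, put
$$e_i=\delta W^{j+1}\Pr(\text{a draw contains }i\text{ and is not oversized}).$$
The customers who want $i$ and draw such an assortment form independent Poisson processes with rates $e_i$. Apply Lemma 7 with $\tau=O(N)$, $Q=W^J$ and $\rho=\delta W^J$. With probability $1-o(1)$, no other customer buys from the cohort.

Let $X(t)$ be the fraction of the cohort that was in stock at the start and whose process has no point in the first $t$ units of time. The function $X$ is monotone, and its mean is Lipschitz with constant $\delta W^J$. Hoeffding's inequality on a finite grid of times shows that, with probability $1-o(1)$, we have $X(t)\ge\mathbb EX(t)-\delta/2$ for all $t\in[0,1]$. By Jensen's inequality,
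$$\mathbb EX(t)=\frac1{n_w}\sum_ie^{-te_i}\ge p\exp\Big(-\frac{t\sum_ie_i}{p\,n_w}\Big).$$

Now let $t$ be the realized length of the stage, and consider an assortment that is not oversized. Set aside the groups in which it exceeds the caps of its label. These hold at most a fraction $N^{-1/2}$ of the cohort. The remaining in-stock products of the assortment make up at most a fraction $\min\{p,\kappa_a\}$ of the cohort if its label is in the subtree of $wa$. They include no product of the cohort if its label is outside the subtree of $w$. Hence
$$\frac{t}{n_w}\sum_ie_i\le E+\delta W^JN^{-1/2}.$$
The last term is at most $\delta/2$ for large $N$. Since $E\mapsto pe^{-E/p}$ is decreasing and 1-Lipschitz, the lemma follows. ∎

### B.2. Proof of Lemma 9

This is the standard energy-increment argument. Fix the history, choose a uniformly random leaf, and let $w_j$ be its ancestor at depth $j$. Each sequence $d_\ell(w_j)$ is a nonnegative martingale in $j$, and their sum $d(w_j)$ starts at one.

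Stop all of them when $d(w_j)$ first exceeds $D$. By the maximal inequality, this happens with probability at most $1/D$. Since $d(wa)\le Wd(w)$, the stopped sum never exceeds $WD$, so its second moment is at most $WD$. By orthogonality of martingale increments, the expected sum of the squared stopped increments, over all $\ell$ and $j$, is at most $WD$.

An irregular node reached before stopping contributes at least $W^{-1}\cdot W^{-2}$ to this sum in conditional expectation. The expected number of such nodes on the path is thus at most $W^4D$.

The cohort of a uniformly random product is distributed as $w_j$, with $j$ uniform on $\{0,\dots,J-1\}$. It is therefore irregular with probability at most $1/D+W^4D/J\le2/D$. ∎
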